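# A POLYNOMIAL HOMOGENIZED CUTTING PLANE METHOD THAT BACKS OFF ITS CUTS AND NEVER DROPS THEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a convex subset of $[-1,1]^m$ that is given by a separation oracle and is either empty or contains a ball of known radius $\epsilon$. The homogenized analytic center method of Andersen, Mitchell, Roos and Terlaky solves the feasibility problem with $O(m^2/\epsilon^2)$ cuts and Newton steps. We show that if the initial box is doubled and each cut is backed off by a suitable amount, then $O(\min\{m/\epsilon^2,\ m^2\ln^2(2/\epsilon)\})$ cuts suffice, with one Newton step per cut. The oracle is arbitrary, and no constraint is dropped, moved or weighted after it has been added.

We also show that no other way of backing off does much better. For $m\ge4$ and $\epsilon$ below a fixed negative power of $m$, every method of this type that queries exact analytic centers needs $\Omega(m^2L^2/\ln^2(mL))$ cuts against an adaptive oracle, where $L=\ln(1/\epsilon)$.

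**Key words:** Interior-point, analytic center, shallow cuts, polynomial complexity, lower bound.

## 1 INTRODUCTION

Let $C$ be a convex subset of the box $[-1,1]^m$ that is either empty or contains a Euclidean ball of known radius $\epsilon\le1$. The task is to find a point of $C$ or to conclude that there is none. Given $\bar y\in\Re^m$, an oracle either confirms that $\bar y\in C$ or returns a unit vector $a$ with $a^Ty\le a^T\bar y$ for all $y\in C$. Nothing is assumed about how it chooses this vector.

An analytic center cutting plane method collects the answers in a relaxation $A^Ty\le c$ of $C$, where $A$ is $m\times n$. This defines the pair of linear programs

$$\min\{c^Tx:\ Ax=0,\ x\ge0\}\qquad(P)$$

$$\max\{0:\ A^Ty+s=c,\ s\ge0\}.\qquad(D)$$

Andersen *et al.* (1999) embed this pair in the homogenized problem

$$\begin{array}{ll}\min&\bar d\phi\\ \text{subject to}&Ax=0,\quad A^Ty+s=c\tau,\quad c^Tx+\kappa=\bar d\phi,\quad \bar d\tau=\bar d,\\ &x,s,\tau,\kappa\ge0,\end{array}\qquad(HSDF)$$

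with $\bar d=n+1$. They place each cut through the current approximate center and keep it permanently. Their Theorem 5.1 bounds the numbers of cuts and Newton steps by $O(m^2/\epsilon^2)$.

That count comes from Goffin *et al.* (1996). Other analytic center methods that keep their cuts also have bounds polynomial in $1/\epsilon$. They include the proximal and homogeneous methods of Nesterov (1995) and Nesterov and Vial (1999), the multiple cut method of Ye (1997), and the shallow cut methods of Goffin *et al.* (1993) and Goffin and Vial (1999). Atkinson and Vaidya (1995) obtained a bound polynomial in $\ln(1/\epsilon)$ by both backing off cuts and dropping them; see the survey by Mitchell (2003). The methods of Vaidya (1996), Lee *et al.* (2015), Jiang *et al.* (2020) and Obozov and Gasnikov (2026) need only $O(m\ln(2m/\epsilon))$ oracle calls or fewer. They drop constraints and use barriers with a volumetric term.

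We show that backing off is enough by itself. Our algorithm uses the ordinary logarithmic barrier and never alters a constraint once it is added. If $C$ is nonempty, it finds a point of $C$ after at most

$$\min\left\{\frac{6m}{\epsilon^2},\ \ 5000\,m^2\ln^2\Big(3+\frac1{m\epsilon^2}\Big)\right\}\tag{1.1}$$

cuts and the same number of Newton steps. The first term has the order familiar from perceptron-type methods, and it improves on $m^2/\epsilon^2$ by a factor of order $m$. The second is, to our knowledge, the first bound polynomial in $m$ and $\ln(1/\epsilon)$ for an unweighted analytic center method that keeps every constraint and accepts an arbitrary oracle.

For small $\epsilon$, (1.1) is larger than the bounds for the volumetric methods. Our second result shows that this is unavoidable. For $m\ge4$ and sufficiently small $\epsilon$, no rule for placing the cuts at exact analytic centers improves on (1.1) by more than a factor $O(\ln^2(m\ln(1/\epsilon)))$.

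Several tools are borrowed. The restart direction is that of Mitchell and Todd (1992), in the scaling of Andersen *et al.* (1999). The comparison of a determinant with a trace follows Nesterov (1995) and Goffin *et al.* (1996), and it also underlies the online Newton method of Hazan *et al.* (2007). Reference slacks appear in Atkinson and Vaidya (1995) and in Obozov and Gasnikov (2026). The latter also use the fact that a backed-off cut retains its initial slack at every feasible point. The lower bound uses a resisting oracle in the sense of Nemirovsky and Yudin (1983), and the integral in §6.2 is modeled on the universal portfolio of Cover (1991).

Preliminaries are collected in §2 and the algorithm is stated in §3. In §4 we show that one Newton step restores centrality. The bound (1.1) is proved in §5 and the lower bound in §6. Conclusions follow in §7.

**Notation:** The vector of ones is $e$ and the $j$th unit vector is $e_j$. We write $X$ and $S$ for the diagonal matrices formed from $x$ and $s$. Norms are Euclidean, except that $\|h\|_M:=\sqrt{h^TMh}$. Arithmetic is exact.

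## 2 BARRIER FUNCTIONS AND PROXIMITY MEASURES

For positive $x$ and $s$, define

$$\psi(t):=t-\ln(1+t),\qquad\Psi(x,s):=\sum_{i=1}^n\psi(x_is_i-1),\qquad\eta(x,s):=\|Xs-e\|.$$

The function $\psi$ is nonnegative, and its power series gives

$$\psi(t)\le\frac{t^2}{2(1-|t|)}\quad(|t|<1),\qquad\text{so}\qquad\Psi\le\frac{\eta^2}{2(1-\eta)}\quad(\eta<1).\tag{2.1}$$

**Lemma 2.1** *Let $x>0$ be feasible in $(P)$, and let $s,s'>0$ be feasible slack vectors in $(D)$. Then*

$$\sum_{i=1}^n\ln\frac{s_i}{s'_i}=\Psi(x,s')-\Psi(x,s).$$

**Proof:** Since $Ax=0$, we have $x^Ts=c^Tx=x^Ts'$. Thus the linear terms on the right cancel. □

The Newton direction is the solution of

$$Ad_x=0,\qquad A^Td_y+d_s=0,\qquad Sd_x+Xd_s=e-Xs.\tag{2.2}$$

All our iterates satisfy $x^Ts=n$, so they are feasible in $(HSDF)$ with $\tau=\kappa=\phi=1$. At such a point $c^Td_x=s^Td_x+x^Td_s=0$. Hence (2.2) is also the Newton direction for $(HSDF)$ with barrier parameter one, and it leaves $\tau$, $\kappa$ and $\phi$ unchanged. We omit these three variables from now on.

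The next lemma is standard; see Roos *et al.* (1997).

**Lemma 2.2** *Let $(x,y,s)$ be strictly feasible with $\eta:=\eta(x,s)\le1/2$. The full Newton step gives a strictly feasible point with $(x^+)^Ts^+=n$ and $\eta(x^+,s^+)\le\eta^2/(2(1-\eta))$.*

**Proof:** The vectors $u:=X^{-1/2}S^{1/2}d_x$ and $w:=X^{1/2}S^{-1/2}d_s$ are orthogonal, and their sum is $(XS)^{-1/2}(e-Xs)$. Therefore

$$\sum_i|u_iw_i|\le\tfrac12\|u+w\|^2\le\frac{\eta^2}{2(1-\eta)}<1.$$

After a step of length $t\in[0,1]$, the $i$th product equals $(1-t)x_is_i+t(1+tu_iw_i)$. This is positive, so no variable reaches zero. At $t=1$ it equals $1+u_iw_i$, which gives the other two claims. □

The algorithm has a parameter $K\ge10$. We call a strictly feasible point *centered* if $x^Ts=n$ and $\eta(x,s)\le K^{-2}$. At a centered point, $0.99\le x_is_i\le1.01$ for all $i$. The exact analytic center, with $x=S^{-1}e$, is centered.

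## 3 A COLUMN GENERATION METHOD WITH SHALLOW CUTS

### 3.1 Overview

Let $\lambda:=\ln(3+1/(m\epsilon^2))$. We take $K$ and the cut limit $\bar T$ from whichever of the following lines has the smaller $\bar T$:

$$K=10/\epsilon,\qquad\bar T=6m/\epsilon^2,\tag{3.1}$$

$$K=10\sqrt{m\lambda},\qquad\bar T=K^4/2=5000\,m^2\lambda^2.\tag{3.2}$$

The steps are as follows.

1. Start with the relaxation $-2e\le y\le2e$ and its center $y=0$, $s=2e$, $x=e/2$.
2. If more than $\bar T$ cuts have been added, STOP: $C$ is empty.
3. Call the oracle at $y$. If $y\in C$, STOP.
4. Otherwise let $a$ be the vector returned, and put
$$M:=AXS^{-1}A^T,\qquad b:=K\|a\|_{M^{-1}}.\tag{3.3}$$
Append the column $a$ to $A$, with $c_{n+1}:=a^Ty+b$.
5. Move to the restart point (3.4), take one full Newton step, and return to Step 2.

The new constraint is valid for $C$ because $b>0$. The quantity $\|a\|_{M^{-1}}$ is called $\Delta_{PD}$ by Andersen *et al.* (1999). Backing off by a constant multiple of such a quantity is classical. Here the multiple grows with $m$ and $1/\epsilon$.

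The *exact variant* of the algorithm moves to the exact analytic center in Step 5. The analysis covers both versions.

### 3.2 The restart point

With $A$, $X$ and $S$ taken before the cut is added, keep $y$ fixed and set

$$\bar x:=\begin{pmatrix}x-b^{-1}XS^{-1}A^TM^{-1}a\\ b^{-1}\end{pmatrix},\qquad\bar s:=\begin{pmatrix}s\\ b\end{pmatrix}.\tag{3.4}$$

## 4 REGAINING AN APPROXIMATE CENTER

**Lemma 4.1** *If $(x,y,s)$ is centered, then the restart point is strictly feasible for the new relaxation, $\bar x^T\bar s=n+1$, and $\eta(\bar x,\bar s)\le1.11/K$.*

**Proof:** The definition of $M$ gives $[A\ \ a]\,\bar x=0$. The vector $v:=X^{1/2}S^{-1/2}A^TM^{-1}a$ has norm $b/K$. We have $\bar x_{n+1}\bar s_{n+1}=1$ and

$$\bar x_i\bar s_i=x_is_i-\sqrt{x_is_i}\,v_i/b\qquad(i\le n).$$

The subtracted terms sum to $x^TA^TM^{-1}a/b=0$, so $\bar x^T\bar s=n+1$. Moreover,

$$\eta(\bar x,\bar s)\le K^{-2}+\sqrt{1.01}/K\le1.11/K<1.$$

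Since $\bar s>0$, this also shows that $\bar x>0$. □

**Theorem 4.1** *Every point at which the oracle is called is centered, and every restart point satisfies $\Psi(\bar x,\bar s)\le K^{-2}$.*

**Proof:** The initial point is centered. If $\eta\le1.11/K$ and $K\ge10$, then $\eta^2/(2(1-\eta))\le0.7K^{-2}$. Both claims follow by induction from Lemma 4.1, Lemma 2.2 and (2.1). □

## 5 GLOBAL CONVERGENCE

Assume that $C$ contains the ball of radius $\epsilon$ about $z$. Let $(x^k,y^k,s^k)$ be the centered iterate after $k$ cuts, and let $M_k$ be its matrix in (3.3). Let $s^*$ denote the slack vector of $z$ in the relaxation under consideration. The $j$th cut has normal $a_j$ and is backed off by $b_j$. Since $z+\epsilon a_j\in C$, its slack at $z$ satisfies

$$\sigma_j:=b_j+a_j^T(y^{j-1}-z)\ge b_j+\epsilon.\tag{5.1}$$

### 5.1 The barrier function at a feasible point

**Lemma 5.1** *For every $k$,*

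$$\Psi(x^k,s^*)+\sum_{j=1}^k\ln\frac{\sigma_j}{b_j}\le0.3m+\frac k{K^2}.\tag{5.2}$$

**Proof:** Put $\Phi_k:=\sum_i\ln(s_i^k/s_i^*)$. Then

$$\Phi_0=\sum_{i=1}^m\ln\frac4{4-z_i^2}\le m\ln\frac43\le0.29m.$$

Let $(\bar x,\bar s)$ be the restart point for the $k$th cut. By Lemma 2.1 and Theorem 4.1,

$$\Phi_k-\Phi_{k-1}+\ln\frac{\sigma_k}{b_k}=\sum_i\ln\frac{s_i^k}{\bar s_i}=\Psi(\bar x,\bar s)-\Psi(\bar x,s^k)\le K^{-2}.$$

Sum these inequalities. Finally, Lemma 2.1 and (2.1) give $\Psi(x^k,s^*)=\Phi_k+\Psi(x^k,s^k)\le\Phi_k+0.01$. □

Every term on the left of (5.2) is nonnegative. This is the benefit of backing off.

**Lemma 5.2** *The box constraints contribute at least $0.495\,I$ to $M_k$.*

**Proof:** At a centered point $x_i/s_i\ge0.99/s_i^2$. Also, $(2-t)^{-2}+(2+t)^{-2}\ge1/2$ for $|t|<2$. □

**Lemma 5.3** *With the choice (3.1), at most $6m/\epsilon^2$ cuts are added.*

**Proof:** Lemma 5.2 gives $b_j\le1.43K$, so $\epsilon/b_j\ge6.9K^{-2}$. From (5.1) and $\ln(1+t)\ge t/(1+t)$, we get $\ln(\sigma_j/b_j)\ge6K^{-2}$. Now (5.2) gives $5k\le0.3mK^2$. □

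### 5.2 A reference matrix

We turn to the choice (3.2), for which $K^2\ge100m$. Suppose, for a contradiction, that $T:=\lfloor K^4/2\rfloor+1$ cuts are added. Then (5.2) gives

$$\Psi(x^k,s^*)+\sum_{j=1}^k\ln\frac{\sigma_j}{b_j}\le0.52K^2\qquad(k\le T).\tag{5.3}$$

Call cut $j$ *regular* if $\sigma_j\le(1+3K^{-2})b_j$. By (5.1), a regular cut satisfies

$$\sigma_j\le1.03\,b_j\qquad\text{and}\qquad\sigma_j\ge b_j\ge K^2\epsilon/3.\tag{5.4}$$

Call cut $j\le k$ *weak at time $k$* if its primal variable satisfies $x^k_{2m+j}\,\sigma_j<1/2$.

**Lemma 5.4** *At least $0.32K^4$ of the $T$ cuts are regular. At each time $k\le T$, at most $3K^2$ cuts are weak.*

**Proof:** An irregular cut contributes at least $\ln(1+3K^{-2})\ge2.9K^{-2}$ to (5.3), so there are at most $0.18K^4$ such cuts. A weak cut contributes at least $\psi(-1/2)>0.19$ to $\Psi(x^k,s^*)$, and $0.52/0.19<3$. □

The matrices $M_k$ need not increase with $k$, because slacks can grow. We compare them with an increasing sequence that is used only in the analysis. Let $Q_0:=2I$. If cut $j$ is irregular, let $Q_j:=Q_{j-1}$. If it is regular, let

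$$\rho_j:=3K\|a_j\|_{Q_{j-1}^{-1}},\qquad Q_j:=Q_{j-1}+\frac{a_ja_j^T}{\rho_j^2}.$$

For regular $j\le k$, this definition gives

$$\frac{a_ja_j^T}{\rho_j^2}\preceq\frac{Q_{j-1}}{9K^2}\preceq\frac{Q_k}{9K^2},\qquad\det Q_j=\Big(1+\frac1{9K^2}\Big)\det Q_{j-1}.\tag{5.5}$$

Thus each cut carries so small a share of $Q_k$ that all the weak cuts can be spared.

**Lemma 5.5** *For all $k\le T$, we have $M_k\succeq Q_k/7$, and $\sigma_j\le\rho_j$ for every regular $j\le k$.*

**Proof:** For $k=0$ this follows from Lemma 5.2. Assume it for $k-1$. If cut $k$ is regular, then (5.4) and (3.3) give

$$\sigma_k\le1.03K\|a_k\|_{M_{k-1}^{-1}}\le1.03\sqrt7\,K\|a_k\|_{Q_{k-1}^{-1}}\le\rho_k.$$

Now let $j\le k$ be regular and not weak at time $k$, and put $i=2m+j$. The coefficient of $a_ja_j^T$ in $M_k$ is

$$\frac{x_i^k}{s_i^k}=\frac{(x_i^k)^2}{x_i^ks_i^k}\ge\frac1{4.04\,\sigma_j^2}\ge\frac1{4.1\,\rho_j^2}.$$

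By Lemma 5.2, the box contributes at least $Q_0/4.1$. Let $W$ be the set of regular cuts that are weak at time $k$. Using (5.5) and Lemma 5.4,

$$4.1\,M_k\succeq Q_k-\sum_{j\in W}\frac{a_ja_j^T}{\rho_j^2}\succeq\Big(1-\frac{3K^2}{9K^2}\Big)Q_k=\frac23Q_k.$$

Hence $M_k\succeq Q_k/7$. □

**Theorem 5.1** *Let $C\subseteq[-1,1]^m$ be convex and contain a ball of radius $\epsilon$. For any separation oracle, the algorithm of §3 finds a point of $C$ after at most*

$$\bar T=\min\left\{\frac{6m}{\epsilon^2},\ \ 5000\,m^2\ln^2\Big(3+\frac1{m\epsilon^2}\Big)\right\}$$

*cuts, with one Newton step per cut. If $C$ is empty, it reports this after $\lfloor\bar T\rfloor+1$ cuts. The same bounds on the number of cuts hold for the exact variant.*

**Proof:** Lemma 5.3 covers the choice (3.1). For (3.2), suppose as above that $T$ cuts are added. By (5.5) and Lemma 5.4,

$$\ln\det(Q_T/2)\ge0.32K^4\ln\Big(1+\frac1{9K^2}\Big)\ge\frac{K^2}{30}.$$

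By Lemma 5.5 and (5.4), every regular cut has $\rho_j\ge K^2\epsilon/3$. Therefore

$$\operatorname{tr}Q_T\le2m+\frac{9T}{K^4\epsilon^2}\le2m+\frac5{\epsilon^2}.$$

The arithmetic-geometric mean inequality now gives

$$\ln\det(Q_T/2)\le m\ln\Big(1+\frac{2.5}{m\epsilon^2}\Big)\le2m\lambda=\frac{K^2}{50},$$

a contradiction. The statement about empty $C$ is immediate from Step 2. □

Doubling the box is not needed for polynomiality. Suppose we start from $-e\le y\le e$ with $x=s=e$, and use (3.2) with $\lambda:=\ln(3/\epsilon)$. Since $1-z_i^2\ge\epsilon$, the term $0.3m$ in (5.2) can be replaced by $m\lambda=K^2/100$. Inequality (5.3) and the rest of the proof remain valid. Thus, with the original box, $5000\,m^2\ln^2(3/\epsilon)$ cuts suffice.

## 6 A LOWER BOUND FOR EVERY PLACEMENT OF THE CUTS

A *placement method* starts from a box $-\omega e\le y\le\omega e$ with $1\le\omega\le2$. It calls the oracle only at the exact analytic center $\hat y$ of its relaxation. On receiving $a$, it adds one constraint $a^Ty\le a^T\hat y+b$ with $b\ge0$, and it makes no other change. The choice of $b$ is arbitrary, and may be random or depend on the whole history. Examples are the central cut method with exact centers and the exact variant in §3.

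Throughout this section, let $L:=\ln(1/\epsilon)$ and assume that

$$m\ge4,\qquad L\ge1,\qquad L\ge200\ln(mL).\tag{6.1}$$

For $m\ge4$, this holds whenever $\epsilon\le m^{-2000}$. Put

$$q:=\lfloor m/4\rfloor,\qquad N:=(mL)^2,\qquad\ell:=\ln(3N).$$

Then $100\le N\le\epsilon^{-1/100}$ and $5\le\ell\le1.25\ln N\le L/80$.

Let $C$ be the ball of radius $\epsilon$ whose center has its first $2q$ coordinates equal to $1/2$ and the others equal to zero. *We translate the origin to this center.* Our oracle inspects the current relaxation and returns vectors $a$ with

$$a^T\hat y>\epsilon\|a\|.\tag{6.2}$$

Such an answer is valid and shows that $\hat y\notin C$. The length of $a$ is immaterial, so we do not normalize it. If the number of constraints ever exceeds $N$, the bound we seek already holds. We may therefore assume that every relaxation has at most $N$ constraints.

The oracle first makes the barrier value at the origin worse than that at the center by an amount of order $mL$. It then drives the center around the origin in a sequence of planes. Each half-turn costs order $mL/\ln N$ cuts, and there is room for order $mL/\ln N$ half-turns.

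### 6.1 The effect of one cut

Let $\Omega$ be the current polytope, with constraint normals $a_i$ and slacks $s_i(y)$. Define

$$G(y):=\sum_i\ln\frac{s_i(y)}{s_i(0)},\qquad R:=G(\hat y)=\max G,\qquad d(y):=R-G(y),$$

where $G:=-\infty$ outside the interior of $\Omega$. We call the convex function $d$ the *deficit*. Let $H:=\sum_ia_ia_i^T/s_i(\hat y)^2$ and $\Delta(a):=\|a\|_{H^{-1}}$.

**Lemma 6.1**

1. *If $\|h\|_H\le1/2$, then $d(\hat y+h)\le\|h\|_H^2$.*
2. *For all $y\in\Omega$ and all $a$, we have $|a^T(y-\hat y)|\le N\Delta(a)$.*

*Suppose next that the oracle returns $a$ with $\beta:=a^T\hat y>0$. Write $\Delta=\Delta(a)$, and mark the new relaxation by $+$. For every $b\ge0$:*

3. *$a^T\hat y^+<\beta$.*
4. *If $\beta\le\Delta/2$, then $R^+\ge R-(\beta/\Delta)^2$.*
5. *$d^+(y)\ge d(y)-\ell$ for all $y$. In particular, $d\le\ell$ on the segment $[\hat y,\hat y^+]$.*

**Proof:** Put $t_i:=s_i(y)/s_i(\hat y)-1$. Optimality of $\hat y$ gives $\sum t_i=0$, so $d(y)=\sum\psi(t_i)$. Also $\sum t_i^2=\|y-\hat y\|_H^2$. Part 1 follows from (2.1). For $y\in\Omega$, the numbers $1+t_i$ are nonnegative and sum to $n$. Thus $\sum t_i^2\le n^2$, and part 2 follows from the Cauchy-Schwarz inequality.

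The new term of $G^+$ is

$$g(y)=\ln\frac{b+a^T(\hat y-y)}{b+\beta}.$$

The point $\hat y$ does not maximize $G^+$, since either $G^+(\hat y)=-\infty$ or $\nabla G^+(\hat y)=-a/b\ne0$. As $G(\hat y^+)\le G(\hat y)$, we get $g(\hat y^+)>g(\hat y)$, which is part 3. For part 4, note that $g$ vanishes at $\hat y-\beta H^{-1}a/\Delta^2$, and apply part 1.

Finally, evaluating $G^+$ at $\hat y-H^{-1}a/(2\Delta)$ gives

$$R^+\ge R-\frac14+\ln\frac{b+\Delta/2}{b+\beta}.$$

By part 2, $g\le\ln((b+N\Delta)/(b+\beta))$ on $\Omega^+$. Hence $g\le R^+-R+1/4+\ln(2N)\le R^+-R+\ell$ there. This is the first claim of part 5. The second follows from $d^+(\hat y^+)=0$ and convexity. □

### 6.2 Building up a deficit

**Lemma 6.2** *Using unit vectors $a$ that involve only the first $2q$ coordinates and satisfy $a^T\hat y=\sqrt\epsilon$, the oracle can reach $R\ge qL/5$.*

**Proof:** Split these coordinates into $q$ pairs, and let each cut involve only one pair. Then $G$ separates over the pairs and the unused coordinates. It suffices to reach $R\ge L/5$ in each pair, so we work in $\Re^2$. There $\Omega$ contains the origin and has diameter less than 6.

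Let $Z:=\int_\Omega\exp G$. Initially,

$$R=-2\ln\Big(1-\frac1{4\omega^2}\Big)\ge\frac18,\qquad Z=\Big(\frac{4\omega^3/3}{\omega^2-1/4}\Big)^2\ge\Big(\frac{16}9\Big)^2>3.$$

We show by induction that, while $R<L/5$, there is an answer giving $R^+\ge R-N^{-2}$ and $Z^+\ge ZN/(N+1)$ for every $b$. Since there are at most $N$ cuts, we may use $R\ge1/16$ and $Z\ge1$.

Put $\gamma:=\epsilon^{1/5}$ and $\beta:=\sqrt\epsilon$. Let $\mathbb E$ denote expectation for the density $\exp(G)/Z$, which is at most $1/\gamma$. A strip of width $t$ has probability at most $6t/\gamma$. So $\Omega$ has width at least $\gamma/6$ in every direction, and a strip of width $\gamma/12$ has probability at most $1/2$. With part 2 of Lemma 6.1, every unit vector $a$ therefore satisfies

$$\Delta(a)\ge\frac\gamma{12N},\qquad\mathbb E|a^Ty|\ge\frac\gamma{48}.\tag{6.3}$$

Since $d(0)=R\ge1/16$, part 1 gives $\|\hat y\|_H\ge1/4$. By (6.3), $\|\hat y\|\ge\gamma/(48N)$. Thus

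$$\xi:=\beta/\|\hat y\|\le48N\gamma\epsilon^{1/10}\le48\gamma N^{-9}<1.$$

There are two unit vectors with $a^T\hat y=\beta$, and their average has length $\xi$. As $\|\mathbb Ey\|\le6$, one of them satisfies

$$\mathbb E\,a^Ty\le6\xi\le\frac\gamma{100N}.$$

The oracle returns that one. By (6.3) and part 4, $R^+\ge R-N^{-2}$.

Writing $t_+:=\max\{t,0\}$, we have

$$\mathbb E(-a^Ty)_+=\tfrac12\big(\mathbb E|a^Ty|-\mathbb E\,a^Ty\big)\ge\frac\gamma{100}.$$

With $u:=\gamma/(100(b+\beta))$, it follows that

$$\frac{Z^+}Z=\mathbb E\Big(1-\frac{a^Ty}{b+\beta}\Big)_+\ge\max\Big\{1-\frac uN,\ u\Big\}\ge\frac N{N+1}.$$

This completes the induction. The oracle can continue as long as $R<L/5$, and the number of cuts is bounded, so it reaches $R\ge L/5$. □

### 6.3 Turning the center around the origin

A *plane* is a pair of matrices $U\in\Re^{2\times m}$ and $V\in\Re^{m\times2}$ with $UV=I$. It has *radius* $r$ if $Vp\in\Omega$ whenever $\|p\|\le r$. Its *gap* is $\min\{d(y):Uy=0\}$. A cut with normal $U^T\alpha$ does not change $G$ on the null space of $U$. It therefore changes the gap by exactly $R^+-R$.

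We define a *round* in a plane of radius $r$. Put $\beta:=r/N^2$. For $p\in\Re^2$ with $\|p\|>\beta$ and polar angle $\theta$, let

$$\varphi(p):=\theta+\arcsin(\beta/\|p\|),\qquad\alpha(\varphi):=(\sin\varphi,\,-\cos\varphi)^T.$$

Then $\alpha(\varphi)^Tp=\|p\|\sin(\varphi-\theta)$, so $\alpha(\varphi(p))^Tp=\beta$.

Let $\hat y_0,\hat y_1,\dots$ be the successive centers, with deficits $d_0,d_1,\dots$. Put $p_t:=U\hat y_t$ and $\varphi_t:=\varphi(p_t)$. Angles are continued continuously along the polygonal path through the points $p_t$. At time $t$, the round ends if $\varphi_t>\varphi_0+\pi/2$. Otherwise the oracle returns $U^T\alpha(\varphi_t)$.

**Lemma 6.3** *Suppose that the gap is at least $2\ell$ when the round starts. Then the round is well defined, and the path avoids the origin. Each cut lowers the gap by at most $7/N^2$, and the plane retains radius $r/N^2$. When the round ends, the polar angle has increased by at least $3/2$.*

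**Proof:** Every cut of the round admits all points $Vp$ with $\|p\|\le\beta$, which proves the claim about the radius.

We argue by induction on $t$. Assume that the cuts before time $t$ have angles in $[\varphi_0,\varphi_0+\pi/2]$ and have each lowered the gap by at most $7/N^2$. The gap has then stayed above $2\ell-1>\ell+1/4$.

These cuts admit $Vp$ for all $p$ in the quarter disk of radius $r$ with polar angles in $[\varphi_0+\pi/2,\varphi_0+\pi]$. At $t=0$ the whole disk is available. A quarter disk contains a disk of radius $0.4r$, so part 2 of Lemma 6.1 gives

$$\Delta(U^T\alpha)\ge0.4r/N\qquad\text{for all unit }\alpha\in\Re^2.\tag{6.4}$$

The image under $U$ of the ellipsoid $\|y-\hat y_t\|_H\le1/2$ therefore contains the disk of radius $r/(5N)$ about $p_t$. By part 1,

$$\text{if }\|h\|\le\frac r{5N},\text{ then some }y\text{ has }Uy=p_t+h\text{ and }d_t(y)\le\frac14.\tag{6.5}$$

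The gap exceeds $1/4$, so $\|p_t\|>r/(5N)>\beta$.

For $t\ge1$, the whole segment $[p_{t-1},p_t]$ stays outside the disk of radius $r/(5N)$ about the origin. Suppose instead that it contains a point $-h$ of that disk. Apply (6.5) with this $h$ at times $t-1$ and $t$, obtaining $y$ and $y'$. By part 5, $d_{t-1}\le\ell+1/4$ on $[y,y']$. This segment meets the null space of $U$, contradicting the bound on the gap. Hence $\varphi$ is defined and continuous along the path.

By part 3, $\alpha(\varphi_{t-1})^Tp<\beta$ for every $p\ne p_{t-1}$ on $[p_{t-1},p_t]$. Thus $\varphi(p)\ne\varphi_{t-1}$ at these points. For $p$ near $p_{t-1}$, the function $\alpha(\varphi)^Tp$ is increasing in $\varphi$ near $\varphi_{t-1}$, so $\varphi(p)>\varphi_{t-1}$. Continuity gives $\varphi_t>\varphi_{t-1}$.

If the round continues, its next angle therefore lies in $[\varphi_0,\varphi_0+\pi/2]$. By (6.4) and part 4, that cut lowers the gap by at most $(2.5/N)^2\le7/N^2$. This completes the induction. If the round ends, the polar angle has grown by at least $\pi/2-\arcsin(5/N)\ge3/2$. □

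Rounds can be run consecutively, with $r$ divided by $N^2$ each time. Since there are at most $N$ cuts, any sequence of rounds lowers the gap by at most 1 in total.

**Lemma 6.4** *Suppose that a plane has gap $D\ge3\ell$.*

1. *Three consecutive rounds add at least $D/\ell$ cuts.*
2. *During five consecutive rounds, there is a time at which $d\ge D-\ell-1$ on the whole hyperplane $\{y:(Uy)_2=0\}$.*

**Proof:** Count time from the start of the first round. The gap $D_t$ at time $t$ is at least $D-1\ge2\ell$, so Lemma 6.3 applies to every round.

In three rounds the polar angle grows by more than $\pi$. Hence some segment $[\hat y_t,\hat y_{t+1}]$ contains a point $y$ for which $Uy$ is a negative multiple of $p_0$. The segment $[\hat y_0,y]$ meets the null space of $U$, and $d_0(\hat y_0)=0$. Convexity gives $d_0(y)\ge D$. By part 5 of Lemma 6.1, $\ell\ge d_t(y)\ge D-t\ell$. So $t+1\ge D/\ell$, proving part 1.

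For part 2, define

$$\mu_\pm(t):=\min\{d_t(y):\ (Uy)_2=0,\ \pm(Uy)_1\ge0\}.$$

Both numbers are at most $D_t$. The segment joining the two minimizers meets the null space of $U$, so convexity gives

$$\max\{\mu_+(t),\mu_-(t)\}=D_t.\tag{6.6}$$

In five rounds the angle grows by more than $2\pi$, so the path meets both halves of the first axis. By part 5, there are times with $\mu_+(t_1)\le\ell$ and $\mu_-(t_2)\le\ell$. They differ by (6.6), and by symmetry we may assume $t_1<t_2$.

Now $\mu_-(t_1)=D_{t_1}$ and $\mu_-(t_2)<D_{t_2}$. Let $t$ be the first time after $t_1$ with $\mu_-(t)<D_t$. Then $\mu_+(t)=D_t\ge D-1$, and

$$\mu_-(t)\ge\mu_-(t-1)-\ell=D_{t-1}-\ell\ge D-\ell-1.$$

This is the required time. □

### 6.4 Counting the cuts

Part 2 of Lemma 6.4 lets the oracle carry almost the whole gap over to coordinates that have not yet been cut.

**Theorem 6.1** *Assume (6.1). There are a ball $C\subseteq[-1,1]^m$ of radius $\epsilon$ and an adaptive separation oracle for $C$ against which every placement method adds at least*

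$$\frac{\lfloor m/4\rfloor^2L^2}{800\,\ln^2(mL)}$$

*cuts before it queries a point of $C$.*

**Proof:** The oracle applies Lemma 6.2 and then runs stages $i=0,\dots,q-1$. Put $j:=2q+2i+1$. At the start of stage $i$, no cut has involved the coordinates $j,\dots,m$. There is also a unit vector $f$, supported on the earlier coordinates, such that

$$tf\in\Omega\ \text{ for }|t|\le\sqrt\epsilon,\qquad d(y)\ge\frac{qL}5-3i\ell\ \text{ whenever }f^Ty=0.\tag{6.7}$$

For $i=0$, take $f$ parallel to $\nabla G(0)$. This gradient is nonzero because $R>0=G(0)$, and it vanishes in the unused coordinates by symmetry. Concavity gives $G\le0$ when $f^Ty=0$, so $d\ge R\ge qL/5$ there. Also, $\Omega$ contains the ball of radius $\sqrt\epsilon$ about the origin. Thus (6.7) holds.

Let

$$J:=\Big\lfloor\frac16\Big(\frac L{2\ln N}-20\Big)\Big\rfloor.$$

Since $L\ge100\ln N$, we have $J\ge L/(25\ln N)$ and $N^{-20-6J}\ge\sqrt\epsilon$. A stage has three parts.

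(a) Use the plane $Uy=(f^Ty/\sqrt\epsilon,\ y_j)^T$, $Vp=\sqrt\epsilon\,p_1f+p_2e_j$. It has radius 1, because $y_j$ appears only in its box constraints. Its gap is bounded below by (6.7). Run rounds until the first time described in part 2 of Lemma 6.4. The deficit is then large on $\{y_j=0\}$, and $te_j\in\Omega$ for $|t|\le N^{-10}$.

(b) Use the plane $Uy=(y_j,y_{j+1})^T$, $V=U^T$. It has radius $N^{-10}$, and the null space of $U$ lies in $\{y_j=0\}$. Run $3J$ rounds.

(c) In the same plane, run further rounds until the first time described in part 2 of Lemma 6.4. The plane still has radius $N^{-20-6J}\ge\sqrt\epsilon$. Set $f:=e_{j+1}$.

The three parts reduce the lower bound on the deficit by at most $\ell+1$, $1$ and $\ell+1$, respectively. The total is at most $3\ell$, so (6.7) holds for $i+1$. All gaps that occur are at least

$$qL/5-3q\ell\ge13qL/80\ge3\ell,$$

which justifies each use of Lemma 6.4.

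Every answer satisfies (6.2). In Lemma 6.2 and in parts (b) and (c), we have $\|a\|=1$ and $a^T\hat y\ge\sqrt\epsilon$. In part (a), we have $\|a\|\le\epsilon^{-1/2}$ and $a^T\hat y\ge N^{-10}\ge\epsilon^{1/10}$.

By part 1 of Lemma 6.4, the rounds in (b), over all stages, add at least

$$qJ\cdot\frac{13qL}{80\,\ell}\ \ge\ q\cdot\frac L{25\ln N}\cdot\frac{qL}{8\ln N}\ =\ \frac{q^2L^2}{800\ln^2(mL)}$$

cuts. If the construction is interrupted because the number of constraints would exceed $N$, then at least $N-2m-1$ cuts have already been added, which is more. After the construction ends, the oracle may give any valid answers. □

## 7 CONCLUSIONS

Backing off the cuts reduces the bound for the homogenized cutting plane method from $O(m^2/\epsilon^2)$ to $O(m^2\ln^2(2/\epsilon))$, with one Newton step per cut. Neither deletion of constraints nor weighting is needed for a polynomial bound. These results concern the modified algorithm; we claim no better upper bound for the central cut algorithm itself.

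Under (6.1), Theorems 5.1 and 6.1 place the worst-case number of cuts of the best placement method between constant multiples of $m^2L^2/\ln^2(mL)$ and $m^2L^2$. Up to this logarithmic factor, that is the square of the number needed by the best methods that drop constraints. We have not removed the logarithmic factor, and the lower bound is proved only for queries at exact centers.

## References

E. D. Andersen, J. E. Mitchell, C. Roos, and T. Terlaky. A homogenized cutting plane method to solve the convex feasibility problem. In *Optimization Methods and Applications*. Kluwer, 1999.

D. S. Atkinson and P. M. Vaidya. A cutting plane algorithm for convex programming that uses analytic centers. *Mathematical Programming*, 69:1–43, 1995.

T. M. Cover. Universal portfolios. *Mathematical Finance*, 1:1–29, 1991.

J.-L. Goffin, Z.-Q. Luo, and Y. Ye. On the complexity of a column generation algorithm for convex or quasiconvex problems. In *Large Scale Optimization: The State of the Art*. Kluwer, 1993.

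J.-L. Goffin, Z.-Q. Luo, and Y. Ye. Complexity analysis of an interior cutting plane method for convex feasibility problems. *SIAM Journal on Optimization*, 6:638–652, 1996.

J.-L. Goffin and J.-P. Vial. Shallow, deep and very deep cuts in the analytic center cutting plane method. *Mathematical Programming*, 84:89–103, 1999.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

H. Jiang, Y. T. Lee, Z. Song, and S. C.-w. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. In *Proceedings of the 52nd ACM Symposium on Theory of Computing*, pages 944–953, 2020.

Y. T. Lee, A. Sidford, and S. C.-w. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. In *Proceedings of the 56th IEEE Symposium on Foundations of Computer Science*, pages 1049–1065, 2015.

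J. E. Mitchell. Polynomial interior point cutting plane methods. *Optimization Methods and Software*, 18:507–534, 2003.

J. E. Mitchell and M. J. Todd. Solving combinatorial optimization problems using Karmarkar's algorithm. *Mathematical Programming*, 56:245–284, 1992.

A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. John Wiley, 1983.

Y. E. Nesterov. Complexity estimates of some cutting plane methods based on the analytic barrier. *Mathematical Programming*, 69:149–176, 1995.

Y. E. Nesterov and J.-P. Vial. Homogeneous analytic center cutting plane methods for convex problems and variational inequalities. *SIAM Journal on Optimization*, 9:707–728, 1999.

M. Obozov and A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. Preprint, arXiv:2612.37288, 2026.

C. Roos, T. Terlaky, and J.-P. Vial. *Theory and Algorithms for Linear Optimization: An Interior Point Approach*. John Wiley, Chichester, 1997.

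P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73:291–341, 1996.

Y. Ye. Complexity analysis of the analytic center cutting plane method that uses multiple cuts. *Mathematical Programming*, 78:85–104, 1997.
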